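# Pair Reversal: Which Update Orders Prevent Forgetting in One Round of Realizable Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential updates with Parallel aggregation (SPFL) sends several models through all clients in different orders and merges them, in order to counter order sensitivity and catastrophic forgetting. We ask which sets of orders can prevent forgetting in one round. In our setting, $M$ clients have arbitrary input distributions and share a noiseless labeling rule from a class with online mistake bound $L$. Each of $P$ non-communicating chains carries $s$ bits and visits every client once. With probability $1-\delta$, the server must output one predictor with error at most $\epsilon$ on *every* client.

For schedules that place clients independently at random, the answer is governed by the probability $q$ that two clients appear in the same order in all chains. If $q\le c\,\delta^5/L^4$ for a small constant $c$, then memory polynomial in $P$, $L$, $1/\epsilon$, $1/\delta$, the example size and $\log M$ suffices. If $q>48\delta/L$, with $L\ge2$, $\epsilon\le1/4$ and $\delta<1/4$, then some class requires $Ps=\Omega(qM/L)$. In particular, a random order and its reverse suffice. For small $\delta$, cyclic shifts need $(L/\delta)^{\Theta(1)}$ chains and independent orders need $\Theta(\log(L/\delta))$. The best published polylogarithmic-memory guarantee we know allows any order but uses logarithmically many consecutive passes. Our protocol replays a few stored datasets and aggregates predictions rather than parameters.

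## 1 Introduction

Federated Learning (FL) trains one model on data spread over many clients. In Parallel FL (PFL), the clients train separately and a server merges the results [2]. In Sequential FL (SFL), one model travels from client to client [3].

Clients may differ in their class proportions (**category shift**) or their inputs (**domain shift**). Under these shifts, Liang et al. [1] observe two failures of SFL: (1) **update order sensitivity** and (2) **catastrophic forgetting**. Their remedy, SPFL, starts one chain at each client of a ring and averages the resulting models. Their rate for the average loss improves the noise term of SFL but leaves its heterogeneity term unchanged. The question behind the method therefore remains: **can several orders, run in parallel and merged once, prevent forgetting, and which orders should they be?**

This is a question about memory, since a chain that carries every dataset forgets nothing. Chen, Papadimitriou and Peng [4] proved that one pass in a given order needs memory linear in the number $M$ of clients, even without label noise. They obtained polylogarithmic memory from logarithmically many passes, each guided by the previous ones. Parallel chains have no such guidance.

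Their lower bound rests on a pair of clients. One holds a few positive examples in some region. The other reveals that the rest of the region is negative. The first client looks unremarkable until the second has been seen, so it is forgotten if it comes earlier. One might expect longer dependencies, in which three or more clients must be met in a particular order. We show that, under random placement, pairs are the only obstruction. Our contributions, all for a shared noiseless labeling rule, are as follows:

- We give a one-round protocol that is accurate on every client with memory polylogarithmic in $M$. It works for every class with a mistake bound and every random schedule (Definition 1) that reverses almost all pairs of clients (Theorem 1). Two opposite orders are enough.

- We prove that the pair condition is necessary, up to polynomial factors (Theorem 2). This determines how many cyclic shifts or independent orders are needed (Table 1).

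- We reduce the memory to nearly quadratic in the mistake bound using six chains (Theorem 3). We also show that random placement cannot be dropped (Theorem 4).

## 2 Related Work

### 2.1 Parallel Federated Learning

FedAvg [2] targets the average loss. Requiring small error on each client is the collaborative PAC model of Blum et al. [5]. Distributed boosting achieves low communication through repeated adaptive rounds [6]. Kane et al. [7] proved trade-offs between rounds and communication for improper two-party learning. These works do not consider chains that traverse the same clients in different orders.

### 2.2 Sequential Federated Learning

Li and Lyu [3] give sharp optimization rates for SFL, and Evron et al. [8] analyze forgetting in sequential linear regression. The closest work is [4]. For VC dimension $d$ and $b$-bit inputs, it proves a one-pass lower bound of $\Omega(Mdb/\epsilon)$ bits. It also gives a $c$-pass algorithm using $(M/\epsilon)^{2/c}\,db\cdot\mathrm{poly}(c,\log(M/\epsilon))$ bits.

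Reversal is known to cancel leading error terms in shuffled gradient methods [9, 10, 11]. It has been contrasted with rotation for averaging language-model outputs [12]. In streaming, a second pass in the opposite direction saves exponential space for recognizing well-parenthesized expressions [13].

Our proofs borrow several tools. The upper bounds use the majority of three predictors [15], random stopping of an online learner [16], deletion arguments from sampling lemmas and stable compression [17, 18], sample compression [19], and quorums [20]. The lower bounds combine the hidden-region construction of [4] with round elimination [21, 22].

## 3 Method

We first state the problem, then describe the protocol and its guarantees. The proofs are in Appendices A–C.

### 3.1 Preliminaries

Client $m\in[M]$ has a distribution $\mathcal D_m$ over labeled examples and a dataset $Z_m$ of $n$ independent draws from it. The label set is finite, and an example occupies $b$ bits. A model **fits** client $m$ if it classifies all of $Z_m$ correctly. Otherwise it **errs on** $m$.

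**Assumption 1 (Shared labeling rule).** One function in a known class $\mathcal H$ labels the examples of every $\mathcal D_m$.

The input distributions, and hence the class proportions, are unrestricted.

**Assumption 2 (Mistake bound).** There is a deterministic map $\mathsf A$ from lists of examples to models, and an integer $L\ge1$, with the following property. If $e_1,\dots,e_j$ are labeled by one function in $\mathcal H$, and $\mathsf A(e_1,\dots,e_{i-1})$ misclassifies $e_i$ for every $i\le j$, then $j\le L$.

By the halving algorithm [14] and Sauer's lemma, every binary class of VC dimension $d\ge1$ satisfies this with $L\le d(b+1)$. For unit-norm inputs separated with margin $\rho$, the Perceptron gives $L\le1/\rho^2$.

**Protocols.** A one-round protocol has $P$ chains. Each chain is an $s$-bit string that visits every client once. A client rewrites the string using its own data and public random coins, and keeps no state between visits. The server computes a predictor $H$ from the $P$ final strings and the public coins. The protocol **fails** if the error of $H$ exceeds $\epsilon$ on some $\mathcal D_m$. The predictor is not told which client a test input comes from.

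**Definition 1 (Random schedule).** A random schedule is a probability law $\nu$ on $[0,1]^P$ with uniform marginals. Using the public coins, each client independently receives times $\tau_m=(\tau_m^1,\dots,\tau_m^P)\sim\nu$. Chain $p$ visits the clients in increasing order of $\tau_m^p$. A pair of clients is **reversed** if two chains visit it in opposite orders. We write

$$q=q(\nu)=\Pr[\text{a given pair is not reversed}].$$

For example, let $u$ be uniform on $[0,1]$. Then $(u,1-u)$ gives a random order and its reverse. The times $\tau^p=(u+p/P)\bmod 1$ give the cyclic shifts of SPFL, with $P$ starting points on a random ring.

### 3.2 Sequential Updates with Quorum Aggregation

The protocol has two modules, which run during the same traversal. The reduction module narrows the problem to a small set $X$ of clients, which is determined only at the end. The recall module lets the server fit such a set afterwards. The parameters are

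$$\alpha=\frac{\delta}{32L},\qquad v=\Big\lceil\frac{512L^2}{\delta^2}\Big\rceil,\qquad \gamma=\frac{\delta}{16vP},\qquad k=\Big\lceil 8\ln\frac{16MP}{\delta}\Big\rceil. \tag{1}$$

The public coins include stopping times $T_0\in[0,\gamma]$, $T_1\in[0,\alpha]$ and $T_2\in[1-\alpha,1]$, and a color in $[k]$ for each client. These are uniform, mutually independent, and independent of the schedule.

**Replay learner.** Both modules use the following routine. It holds a buffer of datasets and a list $\lambda$, and its model is $\mathsf A(\lambda)$. To **refit**, it repeatedly appends to $\lambda$ the first buffered example that its model misclassifies, until none remains. Examples are ordered by client index and then by position in the dataset.

The learner starts by refitting the empty list on its initial buffer. When it is **offered** a client that its model fits, nothing happens. Otherwise the client is a **trigger**: its dataset joins the buffer and the learner refits. Assumptions 1 and 2 give:

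- **(R1)** The list has length at most $L$, so there are at most $L$ triggers.
- **(R2)** Initially and after each offer, the model fits the whole buffer. After an offer, it also fits the offered client.

**Reduction module (chain 1 only).** Call client $m$ **central** if $\alpha<\tau_m^1<1-\alpha$.

1. A first learner starts with an empty buffer and is offered the clients with $\tau_m^1\le T_1$. Let $H_1$ be its final model, and let $U$ be the set of all clients on which $H_1$ errs.
2. The chain stores the datasets of the central clients in $U$.
3. A second learner starts with a buffer containing these datasets and those of the first learner's triggers. It is offered the clients *outside* $U$ with $1-\alpha\le\tau_m^1\le T_2$. Let $H_2$ be its final model.

Let $X$ be the set of all clients on which $H_1$ or $H_2$ errs. By construction, no trigger of either learner belongs to $X$.

**Recall module (every chain $p$).** Call client $m$ **early** in chain $p$ if $\tau_m^p\le\gamma$.

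1. For each color, a learner with an empty buffer is offered the clients of that color with $\tau_m^p\le T_0$. The $k$ final models are the chain's **probes**.
2. A main learner with an empty buffer is offered every client that is not early. Such a client is **flagged** if some probe of this chain errs on it. After its offer, a flagged client's dataset joins the buffer even if it was not a trigger.

Let $g_0^p$ be the main learner's initial model, and $g_\ell^p$ its model after the $\ell$-th trigger. Let $\ell^p(m)$ count its triggers up to and including the visit to $m$. The chain records this number for each flagged client. For a client $m$ that is not early, (R2) gives

$$g^p_{\ell^p(m)}\text{ fits }m;\qquad\text{if }m\text{ is flagged, then }g^p_\ell\text{ fits }m\text{ for all }\ell\ge\ell^p(m). \tag{2}$$

**Parallel aggregation.** Let $h_0$ be the plurality vote of the probes of chain 1, with ties broken by a fixed rule. The **quorum** of a client $j$ flagged by every chain is

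$$Q_j=\{g^p_\ell:\ p\in[P],\ \ell\ge\ell^p(j)\}.$$

For a set $J$ of such clients, define a predictor $V_J$ as follows. On input $x$, find the first $j\in J$ for which all models in $Q_j$ agree at $x$, and output their label. If there is no such $j$, output $h_0(x)$.

The server takes $J$ to be the members of $X$ flagged by every chain. It can identify them because it receives their datasets along with $H_1$ and $H_2$. It outputs

$$H=\operatorname{Plurality}(H_1,H_2,V_J). \tag{3}$$

### 3.3 Forgetting Analysis

The notation $\tilde O$ hides polylogarithmic factors in $MPL/(\epsilon\delta)$.

**Theorem 1 (Reversing pairs suffices).** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1)$, and let $\nu$ be any random schedule with*

$$q(\nu)\le c\,\delta^5/L^4 .$$

*Then the protocol above fails with probability at most $\delta$, using*

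$$n=\tilde O\Big(\frac{PL^2}{\epsilon\delta^2}\Big)\ \text{examples per client}\qquad\text{and}\qquad s=\tilde O\Big(\frac{P^3L^5\,b}{\epsilon\delta^6}\Big)\ \text{bits per chain}.$$

The protocol uses $\mathsf A$ as a black box, so it runs in polynomial time whenever $\mathsf A$ does.

**Theorem 2 (Reversing pairs is necessary).** *For all integers $M\ge L\ge2$, there is a binary class with mistake bound $L$ and $b=O(\log M)$ such that the following holds. Let $\epsilon\le1/4$, and let $\nu$ be any random schedule. Every one-round protocol on $\nu$ with $1\le Ps\le10^{-4}qM/L$ fails with probability at least*

$$\tfrac14\min\{1,\ Lq/12\}$$

*on some instance satisfying Assumption 1. This holds even if the clients know their distributions exactly.*

**Corollary 1.** *Fix $L\ge2$ and $\epsilon\in(0,1/4]$. Let $\nu_M$ be random schedules with $\mathrm{polylog}(M)$ chains. Under Assumption 1, the following are equivalent:*

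1. *Every sequence of classes with mistake bound $L$ and $b\le\mathrm{polylog}(M)$ can be learned on $\nu_M$ in one round, with $\mathrm{polylog}(M)$ memory and failure probability tending to zero.*
2. *$q(\nu_M)\to0$.*

**Table 1.** Chains required for memory $o(M)$ on all classes with mistake bound $L$ and $b=O(\log M)$. Here $P$, $L\ge2$, $\epsilon\le1/4$ and $\delta<1/24$ are fixed as $M\to\infty$.

| Random schedule | $q$ | Necessary | Sufficient |
|---|---|---|---|
| One order (SFL) | $1$ | Impossible | — |
| $P$ cyclic shifts (SPFL) | $1/P$ | $P\ge L/(48\delta)$ | $P=O(L^4/\delta^5)$ |
| $P$ independent orders | $2^{1-P}$ | $P\ge\log_2\frac{L}{24\delta}$ | $P=O(\log\frac L\delta)$ |
| An order and its reverse | $0$ | $P\ge2$ | $P=2$ |

For cyclic shifts, a pair is unreversed exactly when both clients lie between the same two consecutive starting points, which gives $q=1/P$. Adding starting points therefore helps slowly, while changing direction removes the obstruction entirely.

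## 4 Communication Cost Analysis

A round transmits $O(PMs)$ bits in total, of which the server receives $Ps$. For a ring traversed in both directions, the reduction module can be omitted at the cost of four more chains.

**Theorem 3 (Six chains).** *Let Assumptions 1 and 2 hold. Traverse a random ring in both directions from each of three starting points. Then a one-round protocol fails with probability at most $\delta$, using*

$$n=\tilde O(L/\epsilon)\qquad\text{and}\qquad s=\tilde O\big(L^2b/(\epsilon\delta)\big).$$

Compared with [4], this replaces logarithmically many consecutive passes by six simultaneous ones. The price is a larger polynomial in the dimension, the example size and $1/\epsilon$, together with a random ring. The randomness is necessary.

**Theorem 4 (Fixed orders).** *Let $\epsilon\le1/4$ and $\delta<1/2$. Suppose that the $P$ orders are fixed before the instance is chosen. There is a binary class with $L\le4$ and $b=O(\log M)$ for which failure probability at most $\delta$ in one round, under Assumption 1, requires:*

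1. *$Ps=\Omega(\lfloor M/2^P\rfloor)$, for arbitrary orders;*
2. *$Ps=\Omega(\sqrt M)$, if all orders traverse one ring, from any starting points and in either direction.*

*The class may differ between the two cases.*

## 5 Conclusion

For realizable learning under a random schedule, whether one round can prevent forgetting is governed by the fraction of client pairs that no two chains reverse. Two opposite orders reverse every pair and need only polylogarithmic memory in the number of clients. Cyclic shifts also succeed, but their number must grow polynomially with the mistake bound and the inverse failure probability.

# Supplementary Material

## A Technical Lemmas

In Lemmas 1–4, the datasets are fixed and the probabilities are over the public coins. Buffers are unbounded for now, and we cap them in Appendix B. Ties between times have probability zero.

### A.1 The Reduction Module

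**Lemma 1 (Few errors).** *We have $\mathbb E|X|\le2L/\alpha$. Each probe errs on at most $kL/\gamma$ clients in expectation.*

*Proof.* Fix a client $i$. For $t\in[0,\alpha]$, let $f_t$ be the first learner's model after it is offered all clients other than $i$ with time at most $t$. These models are independent of $\tau_i$ and $T_1$.

If $H_1$ errs on $i$, then $i$ was not a trigger by (R2), so $H_1=f_{T_1}$. Hence

$$\Pr[i\in U]\le\frac1\alpha\int_0^\alpha\Pr[f_t\text{ errs on }i]\,dt .$$

The integral is the probability that $i$ is a trigger when the learner runs through all of $[0,\alpha]$. By (R1), these probabilities sum to at most $L$. Thus $\mathbb E|U|\le L/\alpha$.

For a probe, use the same argument on $[0,\gamma]$. Client $i$ is offered only if it has the right color, an independent event of probability $1/k$. The integral is therefore $k$ times its trigger probability, which gives the bound $kL/\gamma$.

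Finally, suppose $i\in X\setminus U$. Then $i$ triggers neither learner of the reduction module and enters neither buffer. Deleting it changes neither $H_1$ nor $H_2$. Let $E_t$ be the event that, in the run without $i$, the first learner's final model fits $i$ and the second learner, stopped at $t$, errs on $i$. Then

$$\Pr[i\in X\setminus U]\le\frac1\alpha\int_{1-\alpha}^1\Pr[E_t]\,dt .$$

This integral is the probability that $i$ triggers the second learner when $T_2$ is set to $1$. Summing over $i$ gives $\mathbb E|X\setminus U|\le L/\alpha$. ∎

The set $X$ depends on the schedule. The next lemma shows that its members nevertheless have nearly typical times.

**Lemma 2 (Typical placement).** *Except on an event of probability at most $4\alpha L+2vP\gamma+2v^2q$, either $|X|>v$ or all of the following hold:*

*(a) There is no client on which both $H_1$ and $H_2$ err.*

*(b) No member of $X$ is early in any chain.*

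*(c) Every pair of members of $X$ is reversed.*

*Proof.* The reduction module depends on a central client's time only through the fact that the client is central. For $D\subseteq[M]$, let $\mathcal R^D$ be the run of this module in which all members of $D$ are declared central. This run is independent of $(\tau_m)_{m\in D}$. Its law is that of the actual run conditioned on all members of $D$ being central.

Call $m$ **pivotal** if, in $\mathcal R^{\{m\}}$, the second learner ever selects an example from $Z_m$. This event is independent of $\tau_m$. For a central client, $\mathcal R^{\{m\}}$ is the actual run, in which the second learner selects at most $L$ examples. Therefore

$$(1-2\alpha)\sum_m\Pr[m\text{ is pivotal}]\le L .$$

Let $\mathcal B$ be the event that some noncentral client is pivotal. Since $1-2\alpha\ge1/2$,

$$\Pr[\mathcal B]\le2\alpha\sum_m\Pr[m\text{ is pivotal}]\le4\alpha L .$$

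*Claim: outside $\mathcal B$, for every $D\subseteq X$, the run $\mathcal R^D$ produces the same $H_1$ and $H_2$ as the actual run.*

No member of $D$ is a trigger, so withdrawing its offers has no effect. In particular, $H_1$ and $U$ are unchanged. The only other change is that the noncentral members of $D\cap U$ join the second learner's initial buffer.

Let $m$ be such a member. It is not pivotal, so no example from $Z_m$ is selected in $\mathcal R^{\{m\}}$. Removing $Z_m$ from that buffer changes no selection and no stopping decision, and it recovers the actual run. So at every refitting step of the second learner in the actual run, $Z_m$ has no misclassified example preceding the selected one. When refitting stops, it has no misclassified example at all.

This holds for each added dataset separately. By induction over the steps, adding all of them together changes nothing. The claim follows.

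For (a), take $D=\{m\}$ with $m\in U$. In $\mathcal R^D$, the dataset $Z_m$ is in the second learner's buffer, so $H_2$ fits $m$.

For (b) and (c), fix $D$ and let $E_D$ be any event depending only on $(\tau_m)_{m\in D}$. Write $X^D$ for the set $X$ of the run $\mathcal R^D$. The claim and independence give

$$
\begin{aligned}
\Pr[\mathcal B^c,\ D\subseteq X,\ |X|\le v,\ E_D]
&\le\Pr[D\subseteq X^D,\ |X^D|\le v]\;\Pr[E_D]\\
&\le2^{|D|}\Pr[D\subseteq X,\ |X|\le v]\;\Pr[E_D].
\end{aligned}
$$

First let $D$ be a singleton, and let $E_D$ say that its member is early in some chain. Then $\Pr[E_D]\le P\gamma$, and the sum over singletons is at most $2vP\gamma$. Next let $D$ be a pair, and let $E_D$ say that it is not reversed. The sum over pairs is at most $4\binom v2q\le2v^2q$. ∎

### A.2 The Recall Module

**Lemma 3 (The chains agree).** *With probability at least $1-2MPe^{-k/8}$, the following holds for every client $m$: if $h_0$ errs on $m$, then every chain has a probe that errs on $m$.*

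*Proof.* Condition on the colors and on $T_0$. Let $N_m^p$ count the probes of chain $p$ that err on $m$. Different probes of one chain depend on the times of disjoint sets of clients. So $N_m^p$ is a sum of $k$ independent indicators. Its mean $\mu_m$ does not depend on $p$, because all marginals of $\nu$ are uniform.

By Hoeffding's inequality and a union bound, with the stated probability $|N_m^p-\mu_m|<k/4$ for all $m$ and $p$. If $h_0$ errs on $m$, then $N_m^1\ge k/2$. Hence $\mu_m>k/4$, and $N_m^p>0$ for every $p$. ∎

**Lemma 4 (Recall).** *Suppose that the event of Lemma 3 holds. Let $Y$ be a set of clients in which no member is early in any chain and every pair is reversed. Let $J$ be the set of members of $Y$ flagged by every chain. Then $V_J$ fits every member of $Y$.*

*Proof.* Let $i\in Y$ and $(x,y)\in Z_i$. For each $j\in J$, some chain $p$ visits $j$ no later than $i$. Then $\ell^p(i)\ge\ell^p(j)$, so $g^p_{\ell^p(i)}\in Q_j$. By (2), this model fits $i$. Thus any quorum that is unanimous at $x$ gives the label $y$.

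Suppose that no quorum is unanimous at $x$. Then $i\notin J$, since otherwise every model in $Q_i$ would fit $i$ by (2). So some chain did not flag $i$, and all probes of that chain fit $i$. By Lemma 3, $h_0$ fits $i$, and $V_J(x)=h_0(x)=y$. ∎

### A.3 Generalization

**Lemma 5 (Compression, after [19]).** *Fix a rule that builds a predictor from $K\ge1$ slots and one of at most $e^B$ side values. Each slot is blank or holds an example from the pooled datasets. For some $n=\tilde O((K+B)/\epsilon)$, with probability at least $1-\delta/8$, every such predictor that fits all clients has error at most $\epsilon$ on every $\mathcal D_m$.*

*Proof.* Fix a client $m$, the side value, and the sample positions used in the slots. At least $n-K$ examples of $Z_m$ are independent of the resulting predictor. So the probability that it has error greater than $\epsilon$ on $\mathcal D_m$ and still fits $m$ is at most $e^{-\epsilon(n-K)}$. A union bound gives total probability at most

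$$M(Mn+1)^K\,e^B\,e^{-\epsilon(n-K)}.$$

This is at most $\delta/8$ for a suitable $n=O\big(\epsilon^{-1}[K\log(2MK/\epsilon)+B+\log(1/\delta)]\big)$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Choose $c$ small enough that $q\le c\delta^5/L^4$ implies $q\le\delta/(16v^2)$. Set $F=\lceil8Pk^2L/(\gamma\delta)\rceil$. With the parameters (1), we exclude the following events.

| Event | Probability at most | Reason |
|---|---|---|
| $X$ has more than $v$ members | $\delta/8$ | Lemma 1 and Markov's inequality |
| The chains raise more than $F$ flags in total | $\delta/8$ | Lemma 1 for $Pk$ probes and Markov's inequality |
| The exceptional event of Lemma 2 | $3\delta/8$ | Each of its three terms is at most $\delta/8$ |
| The event of Lemma 3 fails | $\delta/8$ | Choice of $k$ |

**Consistency.** Outside these events, Lemma 4 applies with $Y=X$, so $V_J$ fits every client in $X$. By Lemma 2(a), one of $H_1,H_2$ also fits each such client. Both $H_1$ and $H_2$ fit every client outside $X$. Hence at least two of the three predictors in (3) fit each client, and $H$ fits all clients.

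**Generalization.** The predictor $H$ is determined by $k+P+2$ lists of at most $L$ examples, together with side information. The side information marks which prefixes of the main lists give the models $g_\ell^p$. It also gives the vectors $(\ell^p(j))_{p\in[P]}$, in order, for the at most $v$ members of $J$. So Lemma 5 applies with

$$K=(k+P+2)L,\qquad B=O\big(PL+vP\log(L+2)\big).$$

This gives $n=\tilde O(PL^2/(\epsilon\delta^2))$ and total failure probability at most $7\delta/8$.

**Memory.** Let a chain abort if it flags more than $F$ clients or meets more than $v$ central members of $U$. This happens only on the excluded events. Each chain runs at most $k+3$ learners, so it stores at most

$$F+v+(k+3)L=\tilde O(P^2L^3/\delta^4)$$

datasets. Each takes $nb$ bits, and the lists and counters add no more than logarithmic factors. The bound on $s$ follows. ∎

### B.2 Proof of Theorem 3

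Give each client an independent uniform position $u_m\in[0,1]$. For $j=0,1,2$, use the two chains with times $(u_m+j/3)\bmod1$ and one minus this value. Run only the recall module, separately on each pair, with

$$\gamma=1/6,\qquad k=\lceil8\ln(48M/\delta)\rceil .$$

Let $Y_j$ be the set of clients that are early in neither chain of pair $j$. Let $J_j\subseteq Y_j$ be those flagged by both. The server outputs the plurality of the three predictors $V_{J_j}$.

With probability at least $1-\delta/4$, the event of Lemma 3 holds for all three pairs. Lemma 4 then shows that $V_{J_j}$ fits $Y_j$. The three excluded arcs have length $1/3$ and partition the ring. So every client lies in two of the sets $Y_j$, and the output fits all clients.

By Lemma 1, the expected total number of flags is at most $36k^2L$. Capping it at $144k^2L/\delta$ adds at most $\delta/4$ to the failure probability.

Within a pair, one of the two counters $\ell^p(m)$ is nondecreasing along the ring and the other is nonincreasing. Each pair therefore has at most $2L+1$ distinct quorums. Lemma 5 applies with $K=3(k+2)L$ and $B=O(L\log(L+2))$, giving $n=\tilde O(L/\epsilon)$. Each chain stores $\tilde O(L/\delta)$ datasets, which proves the bound on $s$. ∎

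## C Theoretical Analysis of Update Order Sensitivity

In this section, clients know their distributions. This only strengthens the protocol, since a client can draw its dataset using the public coins.

### C.1 A Communication Game

Fix $N=9M^2$, a depth $r\ge0$ and an arity $1\le w\le M$. Alice and Bob exchange $r+1$ alternating messages of $\sigma$ bits each, and Bob sends the last one. For $1\le i\le r$, **level** $i$ belongs to the player who does not send message $i$. The following inputs are all uniform and independent:

- For every $u\in[w]^{i-1}$, the owner of level $i$ receives a pointer $\pi(u)\in[w]$.
- For every leaf $u\in[w]^r$, Alice receives $a_u\in[N]$, and Bob receives $\beta_{u,1},\dots,\beta_{u,M}\in[N]$.

Following the pointers from the root gives a leaf $u^*$. The players may use public and private coins. The output is a predictor $h:[w]^r\times[N]\to\{0,1\}$ determined by the messages and the public coins. Call $h$ **correct at $u^*$** if $h(u^*,a_{u^*})=1$ and $h(u^*,\beta_{u^*,j})=0$ for at least $3M/4$ indices $j$.

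**Lemma 6.** *If $\sigma\le w/(576(r+1)^2)$, then $h$ is correct at $u^*$ with probability at most $7/18$.*

*Proof.* Put $\xi=\sqrt{\sigma/w}$. We use a standard fact. Suppose that $R$ is a $\sigma$-bit function of independent variables $Y_1,\dots,Y_{w'}$, where $w'\ge w$. Then $\sum_jI(Y_j;R)\le\sigma\ln2$. By Pinsker's inequality and concavity,

$$\frac1{w'}\sum_j d_{\rm TV}\big(\mathrm{Law}(Y_j,R),\ \mathrm{Law}(Y_j)\otimes\mathrm{Law}(R)\big)\le\xi. \tag{4}$$

Let $\omega_r$ be the largest achievable probability that $h(u^*,a_{u^*})=1$ and $h(u^*,\beta_{u^*,j})=0$, for an independent uniform $j\in[M]$. We show that $\omega_r\le1/4+(r+1)\xi$. By averaging over the coins, it suffices to bound deterministic protocols.

For $r=0$, only Bob speaks. By (4), replacing $\beta_j$ with a fresh uniform value changes the probability by at most $\xi$. After this replacement the probability is $\mathbb E[y(1-y)]\le1/4$, where $y$ is the fraction of $[N]$ labeled $1$ by $h$.

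For $r\ge1$, the first sender does not know the root pointer $j$. That player's input consists of independent parts $Y_1,\dots,Y_w$, one for each subtree. Let $R$ be the first message. We build a protocol of depth $r-1$ as follows:

1. The players publicly draw a uniform $j$, and draw $R$ from its marginal law.
2. They place their inputs in subtree $j$.
3. The first sender privately draws its remaining parts from their conditional law given $(Y_j,R)$, or arbitrarily if that pair is impossible. The other player draws its remaining parts from their original law.
4. They exchange the remaining $r$ messages and restrict the output to subtree $j$.

This experiment differs from the original only in the law of $(j,Y_j,R)$. By (4), $\omega_r\le\omega_{r-1}+\xi$.

The hypothesis gives $(r+1)\xi\le1/24$, so $\omega_r\le7/24$. Finally, $\tfrac34\Pr[h\text{ is correct at }u^*]\le\omega_r$. ∎

### C.2 The Hard Class

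Define a class $\mathcal H_{r,w}$ on $[w]^r\times[N]$, with one extra dummy input that is always labeled $1$. It contains one function for each $(u^*,a)\in[w]^r\times[N]$:

- For $u\ne u^*$, the input $(u,z)$ has label $1$ if the first level at which $u$ and $u^*$ differ belongs to Bob, and label $0$ otherwise.
- The input $(u^*,z)$ has label $1$ exactly when $z=a$.

This class has mistake bound $r+1$. Suppose that the learner knows the first $i<r$ coordinates of $u^*$. It knows the label of any input that disagrees with them. On other inputs, it predicts as if the first difference were at level $i+1$, and a mistake reveals that coordinate. Once $u^*$ is known, it predicts $0$ on that leaf, and one more mistake reveals $a$.

The inputs of the game define clients as follows. Call a leaf **Alice's** if it follows her pointers at all of her levels, and define **Bob's** leaves likewise. Both sets contain $u^*$.

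- Each of Alice's leaves $u$ gives a client concentrated on $((u,a_u),1)$.
- Each of Bob's leaves $u$ gives a client that draws $((u,\beta_{u,j}),0)$ for a uniform $j$.
- Any remaining clients hold the dummy input.

A leaf of Alice's other than $u^*$ first differs from $u^*$ at one of Bob's levels, and vice versa. So Assumption 1 holds unless $a_{u^*}$ equals some $\beta_{u^*,j}$, which has probability at most $1/(9M)$. A predictor with error at most $1/4$ on every client is correct at $u^*$.

### C.3 Proof of Theorem 2

Let $G=\lfloor L/2\rfloor\ge L/3$. The class is the product of $G$ copies of $\mathcal H_{1,M}$ on disjoint domains. Its mistake bound is at most $2G\le L$, and $b=O(\log M)$.

Split the clients into $G$ groups of size $M'=\lfloor M/G\rfloor$, and give any leftover clients a dummy input. The condition on $Ps$ forces $M\ge2L$, so $M'-1\ge M/L$.

We choose an instance at random, independently of the public coins. Independently in each group, pick a uniform ordered pair $(I,J)$ of distinct members. In that group's copy of the domain:

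- Each member $m\ne J$ is concentrated on $((m,a_m),1)$.
- Client $J$ draws $((I,\beta_j),0)$ for a uniform $j\in[M]$.

All values $a_m$ and $\beta_j$ are independent and uniform in $[N]$. Whatever the pairs and the schedule are, Assumption 1 holds with probability at least $1-G/(9M)\ge8/9$.

In a given group, let $\Delta$ be the set of members that precede $J$ in every chain. Put $w_0=q(M'-1)/4$. Call the group **exposed** if $I\in\Delta$ and $|\Delta|\ge w_0$. We have

$$\Pr[I\in\Delta]=\frac q2,\qquad\Pr[I\in\Delta,\ |\Delta|<w_0]\le\frac{w_0}{M'-1}=\frac q4 .$$

So each group is exposed with probability at least $q/4$. These events are independent across groups. Some group is therefore exposed with probability at least

$$1-e^{-Gq/4}\ge\tfrac12\min\{1,Lq/12\}.$$

Condition on which group is the first exposed one. Condition further on the public coins, on that group's $J$, on its values $a_m$ for $m\notin\Delta$, and on all choices in the other groups. Then $I$ is uniform on $\Delta$. What remains is the game of depth $1$ with leaf set $\Delta$, in which Alice holds $(a_m)_{m\in\Delta}$ and Bob holds $I$ and $\beta$.

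Alice runs every chain until just before $J$ and sends the $P$ states. Every chain has now passed all of $\Delta$, so Bob can finish the chains and send their final states. Each message has length

$$Ps\le10^{-4}\,qM/L\le w_0/2304\le|\Delta|/2304 .$$

By Lemma 6, the protocol succeeds with conditional probability at most $7/18$.

Hence, given that some group is exposed, the probability that the instance satisfies Assumption 1 and the protocol fails is at least $8/9-7/18=1/2$. By averaging, some instance satisfying Assumption 1 has failure probability at least $\tfrac14\min\{1,Lq/12\}$. ∎

### C.4 Proof of Corollary 1

If $q(\nu_M)\to0$, apply Theorem 1 for large $M$ with

$$\delta_M=\max\{(L^4q(\nu_M)/c)^{1/5},\ 1/\log M\}.$$

The memory is polylogarithmic and $\delta_M\to0$. Otherwise, $q(\nu_M)$ is bounded below along a subsequence. On that subsequence, polylogarithmic memory eventually satisfies the condition of Theorem 2, so the failure probability is bounded away from zero. ∎

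### C.5 Proof of Theorem 4

We simulate the protocol on the instance of Section C.2, with messages of $\sigma=Ps$ bits. If Lemma 6 applies, the instance satisfies Assumption 1 and the protocol fails with probability at least $8/9-7/18=1/2$. Thus $\delta<1/2$ requires $Ps>w/(576(r+1)^2)$.

**Arbitrary orders.** Let $w=\lfloor M/2^P\rfloor$, and assume $w\ge1$. There are disjoint sets of $w$ clients each such that, in every order, one set entirely precedes the other.

To find them, start with the first and last $\lfloor M/2\rfloor$ clients of the first order. Given two sets of size $a$, scan the next order until one set has shown $\lfloor a/2\rfloor$ members. Keep those members, and keep $\lfloor a/2\rfloor$ unseen members of the other set. Repeat for each remaining order.

Take $r=2$, so that each player has $w$ leaves, and give one set to each player. Both players can simulate the dummy clients. The three messages are as follows:

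1. Bob advances the chains that meet his set first.
2. Alice finishes those chains and advances the others through her set.
3. Bob finishes the rest.

This gives $Ps>w/5184$.

**One ring.** Split the ring into two arcs of nearly equal size, one for each player. Take $r=3$ and $w=\lfloor\sqrt{M/2}\rfloor$. Alice has $w^2$ leaves and Bob has $w$, so each player's clients fit in that player's arc.

Every chain changes arcs at most twice. A chain starting in Alice's arc is simulated in messages 1–3, and one starting in Bob's arc in messages 2–4. This gives $Ps>w/9216$. ∎

## D Limitation

The upper bounds assume noiseless labels from a shared rule. The chains carry raw datasets from a number of clients that is polylogarithmic in $M$, and the protocol gives these clients no privacy guarantee. The server combines predictions, so Theorems 1 and 3 do not apply to SPFL as implemented in [1] with gradient steps and parameter averaging. The lower bounds allow any local training and any aggregation rule.

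The necessary condition $q=O(\delta/L)$ and the sufficient condition $q\le c\delta^5/L^4$ differ polynomially, and we do not claim that the memory exponents are optimal. We also leave open whether polylogarithmically many fixed orders, not confined to one ring, can replace random placement.
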